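# The Quadratic Linear Ordering Problem Has Lasserre Rank n − o(n)

Claude

*Autonomous unpublished manuscript*

Buchheim, Wiegele, and Zheng showed that the quadratic linear ordering polytope is a face of a cut polytope, and they used this to import semidefinite bounds from max-cut. For max-cut, the Lasserre hierarchy becomes exact at about half the level at which all functions on the feasible set are available. We ask whether the ordering problem inherits this saving. On orderings of $n$ elements, all functions are available at level $n-1$, by a theorem of Varchenko and Gel'fand.

We show that asymptotically nothing is saved. Let $\gamma=1/700$. For all sufficiently large $n$, there is a least-squares objective whose minimum over the orderings is at least $n^\gamma$, while its Lasserre bound is at most $1$ at every level up to $n-n^{1-\gamma}$. The objective is obtained probabilistically and has large real coefficients.

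*Key words:* quadratic linear ordering; semidefinite programming; sums of squares; Lasserre rank

## 1. Introduction

The quadratic linear ordering problem asks for a permutation $\pi\in S_n$ minimizing a quadratic function $f$ of the binary variables $x_{ij}$, $i<j$, where $x_{ij}=1$ means $\pi(i)<\pi(j)$. Let $X_n$ be the set of the $n!$ feasible vectors. Buchheim et al. (2010) describe $X_n$ by the equations

$$x_{ij}^2=x_{ij}\quad(i<j),\qquad x_{il}x_{jl}=x_{il}-x_{ij}x_{il}+x_{ij}x_{jl}\quad(i<j<l).\tag{1}$$

They deduce that the polytope $\mathrm{QLO}(n)$ of the linearized problem is a face of a cut polytope. The resulting semidefinite relaxation solves most of their test instances without branching. Stronger relaxations were developed by Hungerländer and Rendl (2013).

In this paper, we ask how far such relaxations must be strengthened before they are always exact. Level $k$ of the hierarchy of Lasserre (2001) yields the bound

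$$f_k=\sup\Big\{\lambda \;\Big|\; f-\lambda=\sum_j g_j^2\text{ on }X_n,\ \deg g_j\le k\Big\}.$$

The root relaxation of Buchheim et al. lies between levels 1 and 2, because the slack of a triangle inequality is a multiple of its own square. The *Lasserre rank* $\mathrm{rk}(n)$ is the least $k$ such that $f_k=\min_{X_n}f$ for all quadratic $f$. We know of no earlier study of this number.

For max-cut on $N$ nodes, the rank is $\lceil N/2\rceil$. The lower bound is due to Laurent (2003); see also Grigoriev (2001). The upper bound was conjectured by Laurent and proved by Fawzi et al. (2016). More generally, level $\lceil (N+1)/2\rceil$ is exact for all quadratic functions of $N$ binary variables (Sakaue et al. 2017). Through the embedding of Buchheim et al., this bounds $\mathrm{rk}(n)$ by about $n^2/4$. A result of Varchenko and Gel'fand (1987) gives much more: every function on $X_n$ has degree at most $n-1$, so $\mathrm{rk}(n)\le n-1$. By analogy with max-cut, one might expect half of this to suffice for quadratic objectives.

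Lower bounds for ordering polytopes are commonly obtained by embedding an unconstrained binary problem; see, e.g., Maksimenko (2017). Swapping disjoint pairs of neighbors, one gets a rank of about $n/4$ from Laurent's theorem. No affine copy of a cube can give more than $\lceil n/2\rceil$, since such a cube has dimension at most $n-1$.

Our main result is that, for $\gamma=1/700$ and all sufficiently large $n$,

$$n-n^{1-\gamma}<\mathrm{rk}(n)\le n-1.$$

Moreover, level $\lfloor n-n^{1-\gamma}\rfloor$ can miss the minimum of a least-squares objective by a factor of $n^\gamma$.

Our objective is the squared distance from a lattice-valued linear function $s(x)$ to a point far from the lattice. The key step concerns a polynomial $g$ whose degree is slightly below that of a typical function. We show that $\theta$ can be approximately recovered from $e^{2\pi i\theta^\top s}g$, up to a list of candidates with few generators. By Fourier inversion, the distribution of $s$ under the weights $g^2$ is then nearly a sum of squares of exponential sums with few generators. Such squares cannot certify that a point is far from a lattice of high dimension with no short dual vectors.

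In §2, we collect the algebraic facts and derive the upper bound. In §3, we prove the lower bound. Consequences for cutting planes and branching are given in §4.

## 2. Algebraic Results

Call a monomial *standard* if it is a product of variables $x_{ij}$ with pairwise distinct second indices. The following is a special case of the theorem of Varchenko and Gel'fand (1987); see also Dorpalen-Barry (2023). We include the short proof.

**LEMMA 1.** *The standard monomials form a basis of the functions on $X_n$. Those of degree at most $k$ span all polynomial functions of degree at most $k$.*

PROOF. A nonstandard monomial is divisible by a left-hand side in (1). Substituting the right-hand side does not increase the degree, and it decreases the sum of the second indices in each resulting monomial. Hence every polynomial reduces to a combination of standard monomials of no larger degree. Every function on $X_n$ is a polynomial, and there are $n!$ standard monomials, so they form a basis. □

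The reduction also shows that a polynomial of degree at most $2k$ vanishing on $X_n$ is a combination of the equations (1) with multipliers of degree at most $2k-2$. Thus $f_k$ is the usual sum-of-squares bound for the system (1).

**THEOREM 1.** *For $n\ge2$, we have $\mathrm{rk}(n)\le n-1$.*

PROOF. By Lemma 1, the function $\sqrt{f-\min f}$ has degree at most $n-1$. □

For the lower bound, the average degree matters more than the largest one. We identify functions on $X_b^m$ with vectors in $(\mathbf C^{X_b})^{\otimes m}$, with the standard inner product. We write $K^{(i)}$ for a matrix $K$ acting on the $i$th tensor factor.

**LEMMA 2.** *Let $\kappa=b-\sum_{j=1}^b1/j$. There is a real symmetric matrix $K$, indexed by $X_b$, with zero diagonal and $\|K\|\le1$, that has the following property. Every polynomial of degree at most $(\kappa-9)m$ on $X_b^m$ is a combination of eigenvectors of $\frac1m\sum_iK^{(i)}$ with eigenvalues at least $9/b$.*

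PROOF. Let $V_j$ be the space of functions of degree at most $j$ on $X_b$, with $V_{-1}=0$. Let $\Delta$ act as multiplication by $j$ on $V_j\cap V_{j-1}^\perp$. Relabeling the elements acts transitively on $X_b$ by affine maps, so it commutes with $\Delta$. Hence the diagonal of $\Delta$ is constant. By Lemma 1, its value is the average degree of a standard monomial, which is $\sum_j(j-1)/j=\kappa$.

Set $K=(\kappa I-\Delta)/b$. A monomial of degree at most $k$ on $X_b^m$ lies in some $V_{j_1}\otimes\dots\otimes V_{j_m}$ with $\sum_i j_i\le k$. It is therefore a combination of eigenvectors of $\sum_i\Delta^{(i)}$ with eigenvalues at most $k$, which gives the claim. □

## 3. The Lower Bound

Throughout this section, $n$ is sufficiently large and all implied constants are absolute. We set

$$b=\lfloor n^{1/640}\rfloor,\quad \varepsilon=1/b,\quad D=b^4,\quad d=b^{35},\quad M=2^{d^4},\quad \delta=2^d/M,$$

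$$u=d^6,\qquad G=\lfloor n/(bu^2)\rfloor,\qquad m=Gu^2,\qquad r=\tbinom b2,\qquad X=X_b.$$

Note that $u\le G\le n\le b^{641}$.

Divide the first $mb$ elements into $m$ consecutive *blocks* of size $b$. The orderings that permute elements only within blocks form a copy of $X^m$ in $X_n$. Restriction to this copy does not increase degrees. We combine $u$ blocks into a *unit* and $u$ units into a *group*, so that there are $G$ groups.

Write $e(z)=e^{2\pi iz}$, and let $T=\mathbf R^d/\mathbf Z^d$ carry the distance induced by the maximum norm. The *span* of a sequence in $T$ is

$$\langle\theta_1,\dots,\theta_j\rangle=\Big\{\sum_l z_l\theta_l \;\Big|\; z_l\in\mathbf Z,\ |z_l|\le D\Big\}.$$

The empty sequence has span $\{0\}$. A function on $\mathbf Z^d$ is called *simple* if it has the form

$$h(t)=\sum_{\theta\in\Theta}\ell_\theta(t)\,e(\theta^\top t),$$

where $\Theta$ is the span of at most $b^{10}$ points and the $\ell_\theta$ are complex affine functions.

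### 3.1. Signed Weights on a Lattice

We first construct weights that behave like a probability distribution on squares of simple functions but underestimate the distance to a lattice. The use of Poisson summation for such distance questions follows Banaszczyk (1993) and Aharonov and Regev (2005). We also use that positive definiteness of a radial function depends on the dimension (Schoenberg 1938).

**LEMMA 3.** *There are a sum $q$ of squares of real affine functions on $\mathbf R^d$, a function $\mu:\mathbf Z^d\to\mathbf R$, and a number $1\le S\le2^{O(d^3)}$ such that*

(a) *$b\le q(t)\le S(1+\|t\|_1)^2$ for all $t\in\mathbf Z^d$, and $\sum_t|\mu(t)|(1+\|t\|_1)^4\le S$;*

(b) *$\sum_t\mu(t)=1$ and $\sum_t\mu(t)q(t)=1/2$; and*

(c) *$\sum_t\mu(t)|h(t)|^2\ge0$ for every simple function $h$.*

PROOF. Let $a$ be the radius of the Euclidean ball of volume one in $\mathbf R^d$. It is of order $\sqrt d$. By the Minkowski–Hlawka theorem, some lattice $C\mathbf Z^d$ of determinant one has no nonzero vector shorter than $a$. By Hermite reduction, we may assume that the product of the column lengths of $C$ is at most $(4/3)^{d(d-1)/4}$. For background on both facts, see Cassels (1959).

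All columns have length at least one. By Cramer's rule, both $C$ and $B=C^{-\top}$ therefore have norm $2^{O(d^2)}$. The Voronoi cell of the dual lattice $B\mathbf Z^d$ has volume one, so some $c\in B[0,1]^d$ satisfies

$$\|Bt-c\|\ge a\qquad\text{for all }t\in\mathbf Z^d.\tag{2}$$

Next, let $\xi$ be a real random variable whose density at $z$ is proportional to

$$\prod_{j\ge1}\Big(\frac{\sin(\pi2^{-j}z)}{\pi2^{-j}z}\Big)^2.$$

The Fourier transform of the $j$th factor is supported in $[-2^{-j},2^{-j}]$, so $\mathbb E\,e(y\xi)=0$ for $|y|\ge1$. Bounding the density by its first $p$ factors gives $\mathbb E|\xi|^p\le2^{O(p^2)}$ for $p\ge2$.

Put $N=b^{11}$. Let $\eta\in\mathbf R^N$ be a uniformly random rotation of a vector of $N$ independent copies of $\xi$. Then $\mathbb E\,e(y^\top\eta)=0$ for $\|y\|\ge\sqrt N$. Define

$$\zeta=2N^{3/2}\eta_1/a,\qquad F(y)=\mathbb E\cos(2\pi\zeta\|y\|)\quad(y\in\mathbf R^d).$$

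Thus $F(y)=0$ for $\|y\|\ge a/(2N)$. On every subspace of dimension at most $N$, the function $F$ is the Fourier transform of a probability distribution.

Along any line with unit speed, $\cos\|y\|$ is entire of exponential type one and bounded by one on the real axis. By Bernstein's inequality, all its derivatives along the line are bounded by one. Hence $F$ is smooth, and its $p$th derivatives in unit directions are bounded by $\mathbb E|2\pi\zeta|^p$.

Write $F(y)=\int\psi(v)e(y^\top v)\,dv$. Then $\psi$ is a real radial Schwartz function, and *its marginals on subspaces of dimension at most $N$ are nonnegative*. The support of $F$ has volume at most one, so integration by parts gives $|\psi(v)|\le\mathbb E|\zeta|^p\,\|v\|^{-p}$. Since $|\zeta|\le|\eta_1|$, we have $\mathbb E|\zeta|^p\le N^p\,\mathbb E|\xi|^p$. Taking $p=0$ and $p=d+5$, we obtain

$$|\psi(v)|\le2^{O(d^2)}(1+\|v\|)^{-d-5}.\tag{3}$$

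We now set

$$\mu(t)=\psi(Bt-c),\qquad q(t)=\frac{\|Bt-c\|^2}{2d\,\mathbb E\zeta^2}.$$

To show (a), note that $d\,\mathbb E\zeta^2=4dN^3\mathbb E\xi^2/a^2$ is of order $b^{33}$, whereas $a^2$ is of order $b^{35}$. So (2) gives $q\ge b$ on $\mathbf Z^d$. The upper bound on $q$ follows from the bounds on $B$ and $c$. Moreover, $1+\|t\|_1\le2^{O(d^2)}(1+\|Bt-c\|)$, so (3) yields

$$|\mu(t)|\le2^{O(d^3)}(1+\|t\|_1)^{-d-5}.$$

At most $2^d(j+1)^{d-1}$ integer vectors have $\|t\|_1=j$, and (a) follows.

For (b), let $p$ be a polynomial and put

$$\Phi(y,p)=e(y^\top c)\int\psi(v)p(v)e(y^\top v)\,dv.$$

The integral is a combination of derivatives of $F$ at $y$, so it vanishes for $\|y\|\ge a/(2N)$. Poisson summation reads

$$\sum_t\mu(t)\,p(Bt-c)\,e(\theta^\top t)=\sum_{y\in C(\theta+\mathbf Z^d)}\Phi(y,p).\tag{4}$$

For $\theta=0$, only $y=0$ contributes. Since $\int\psi=1$ and $\int\psi(v)\|v\|^2dv=d\,\mathbb E\zeta^2$, we get (b).

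Finally, for (c), let $h$ be simple with frequency set $\Theta$, and put $Y=C(\Theta+\mathbf Z^d)$. Let $W$ be the linear subspace generated by the vectors in $Y-Y$ of length less than $a/(2N)$. We claim that $\dim W<N$.

Otherwise, choose $N$ linearly independent vectors of this kind. Modulo $C\mathbf Z^d$, their subset sums take at most $(4DN+1)^{b^{10}}<2^N$ values. The difference of two subset sums with the same value is a nonzero vector of $C\mathbf Z^d$ shorter than $a$. This contradiction proves the claim.

For $y\in C(\theta+\mathbf Z^d)$ with $\theta\in\Theta$, define the affine function $p_y$ by $p_y(Bt-c)=\ell_\theta(t)$. Let $Y_J=Y\cap C[0,J)^d$. By (4) and the bounded support of $\Phi$,

$$\sum_t\mu(t)|h(t)|^2=\lim_{J\to\infty}J^{-d}\sum_{y,y'\in Y_J}\Phi(y-y',\,p_y\overline{p_{y'}}).$$

Pairs from different cosets of $W$ contribute zero. The pairs from one coset $y_0+W$ contribute $\int\psi|H|^2$, where

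$$H(v)=\sum_{y\in Y_J\cap(y_0+W)}p_y(v)\,e\big((y-y_0)^\top(v+c)\big).$$

Let $w$ be the projection of $v$ onto $W$, and let $v_1,v_2,\dots$ be orthonormal coordinates on $W^\perp$. Since the $p_y$ are affine, we can write $H(v)=H_0(w)+\sum_jv_jH_j(w)$. As $\psi$ is even in each $v_j$,

$$\int\psi|H|^2=\int\psi\,|H_0(w)|^2+\sum_j\int\psi\,v_j^2|H_j(w)|^2.$$

Each term integrates a nonnegative function of at most $N$ orthonormal coordinates against $\psi$. Hence each term is nonnegative. □

### 3.2. Random Linear Forms

For $A\in\mathbf Z^{d\times r}$ and $\theta\in T$, let $U_{A,\theta}$ be the diagonal matrix with entries $e(\theta^\top Ax)$, $x\in X$. With $K$ from Lemma 2, put

$$K_{A,\theta}=U_{A,\theta}KU_{A,\theta}^*.$$

Let $T_0=M^{-2}\mathbf Z^d/\mathbf Z^d$, so that $\ln|T_0|\le2d^5$. A sequence in $T_0$ is *free* if each member has distance more than $\delta$ from the span of its predecessors.

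The next lemma is a matrix analogue of the bound of Chang (2002) on large Fourier coefficients. Its proof uses the trace method of Ahlswede and Winter (2002).

**LEMMA 4.** *There are $A_1,\dots,A_u\in\{1,\dots,M\}^{d\times r}$ such that the matrices*

$$L_\theta=\frac1u\sum_{i=1}^uK_{A_i,\theta}^{(i)}$$

*satisfy $L_{\theta_1}+\dots+L_{\theta_j}\preceq3\varepsilon D\,I$ for every free sequence of length $j\le D$.*

PROOF. Fix a free sequence and choose $A$ uniformly at random. Write $Q=b!$, $K_l=K_{A,\theta_l}$, and $Y_l=K_1+\dots+K_l$. We first show that

$$\big|\mathbb E\operatorname{tr}\big(\exp(\varepsilon Y_{l-1})K_l\big)\big|\le1.\tag{5}$$

Expand the exponential. As $\|Y_{l-1}\|\le D$, the terms of order above $D$ contribute at most

$$Q\sum_{p>D}(\varepsilon D)^p/p!\le Q2^{-D}\le1/2.$$

For $p\le D$ and $l_1,\dots,l_p<l$, the trace of $K_{l_1}\cdots K_{l_p}K_l$ is a sum over $x_0,\dots,x_p\in X$. Each summand is a constant of modulus at most one times

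$$e\Big(\theta_l^\top A(x_p-x_0)+\sum_{i=1}^p\theta_{l_i}^\top A(x_{i-1}-x_i)\Big).\tag{6}$$

Because $K$ has zero diagonal, we may assume that some coordinate of $x_p-x_0$ equals $\pm1$. In (6), the corresponding column of $A$ is multiplied by $\pm(\theta_l-\varphi)$ for some $\varphi\in\langle\theta_1,\dots,\theta_{l-1}\rangle$. By freeness, some coordinate of this vector has distance more than $\delta$ from $\mathbf Z$.

Averaging over the corresponding entry of $A$ gives a geometric sum, which bounds the expectation of (6) by $1/(2M\delta)$ in modulus. The terms of order at most $D$ thus contribute at most $\exp(\varepsilon D)Q^{D+1}2^{-d-1}\le1/2$. This proves (5).

The Golden–Thompson inequality states that $\operatorname{tr}\exp(Y+Z)\le\operatorname{tr}(\exp Y\exp Z)$ for Hermitian $Y,Z$ (Bhatia 1997). Together with (5) and $\exp(\varepsilon K_l)\preceq(1+\varepsilon^2)I+\varepsilon K_l$, it gives

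$$\mathbb E\operatorname{tr}\exp(\varepsilon Y_l)\le(1+\varepsilon^2)\,\mathbb E\operatorname{tr}\exp(\varepsilon Y_{l-1})+\varepsilon.$$

By induction and Jensen's inequality,

$$\varepsilon\,\mathbb E\lambda_{\max}(Y_j)\le\varepsilon^2D+\ln(Q+\varepsilon D)\le2\varepsilon^2D.$$

Now choose $A_1,\dots,A_u$ independently. The largest eigenvalue of $\sum_lL_{\theta_l}$ is an average of $u$ independent copies of $\lambda_{\max}(Y_j)\in[-D,D]$. By Hoeffding's inequality, it exceeds $3\varepsilon D$ with probability at most $\exp(-\varepsilon^2u/2)$. There are at most $\exp(3Dd^5)$ sequences to consider, and $3Dd^5<\varepsilon^2u/2$. □

We fix these matrices and use the same ones in every unit, so that $A_{i+u}=A_i$. With $x^i\in\mathbf R^r$ denoting the variables of block $i$, define

$$s(x)=\sum_{i=1}^mA_ix^i.$$

This linear map is integer-valued on all of $X_n$. On functions on $X^m$, multiplication by $e(\theta^\top s(x))$ is the matrix $U_\theta=\bigotimes_iU_{A_i,\theta}$.

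### 3.3. Recovering the Frequency

It is convenient to borrow some language from quantum information. A *measurement* is a finite family of positive semidefinite matrices $E_\omega$ with sum $I$. Applied to a positive semidefinite matrix $\rho$ of trace one, it has outcome $\omega$ with probability $\operatorname{tr}(\rho E_\omega)$. Applying it to a unit vector $g$ means taking $\rho=gg^*$. A matrix on a tensor power is *exchangeable* if it commutes with all permutations of the factors.

We recover $\theta$ by repeated searches, in the spirit of shadow tomography (Aaronson 2018, Bădescu and O'Donnell 2021). Our search combines multiplicative weights (Littlestone and Warmuth 1994) with the measurement that Beigi and Tomamichel (2023) obtain from the derivative of the matrix logarithm. It does not require the tensor factors to be independent.

**LEMMA 5.** *Let $R=2b^2d^5$, and let $L'_\theta$, $\theta\in T_0$, be Hermitian matrices of norm at most one on a space $\mathcal H$. There is a measurement $(E_\varphi)_{\varphi\in T_0}$ on $\mathcal H^{\otimes R}$ such that*

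$$\sum_\varphi\operatorname{tr}\big(\rho(E_\varphi\otimes L'_\varphi)\big)\ge\operatorname{tr}\big(\rho(I\otimes L'_\theta)\big)-2\varepsilon\operatorname{tr}\rho$$

*for all $\theta\in T_0$ and all exchangeable $\rho\succeq0$ on $\mathcal H^{\otimes(R+1)}$.*

PROOF. Put $Z_{\varphi,j}=(I+\varepsilon L'_\varphi)^{\otimes j}$ and $Z_j=\sum_\varphi Z_{\varphi,j}$. The matrices

$$E_{\varphi,j}=\int_0^\infty(Z_j+zI)^{-1}Z_{\varphi,j}(Z_j+zI)^{-1}dz$$

are positive semidefinite and sum to $I$ over $\varphi$. The integral is the derivative of the logarithm at $Z_j$ in direction $Z_{\varphi,j}$.

The logarithm is operator concave and operator monotone on positive definite matrices (Bhatia 1997). Since $Z_{j+1}=Z_j\otimes I+\varepsilon\sum_\varphi Z_{\varphi,j}\otimes L'_\varphi$, concavity gives

$$\log Z_{j+1}-(\log Z_j)\otimes I\preceq\varepsilon\sum_\varphi E_{\varphi,j}\otimes L'_\varphi.\tag{7}$$

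Monotonicity gives

$$\log Z_R\succeq\log Z_{\theta,R}\succeq\varepsilon\sum_{i=1}^R(L'_\theta)^{(i)}-R\varepsilon^2I.$$

Also, $\log Z_0=\ln|T_0|\le R\varepsilon^2$.

Extend all matrices by identity factors, sum (7) over $0\le j<R$, and take the trace against $\rho$. By exchangeability, each $L'_\varphi$ and $L'_\theta$ can be moved to the last factor. Dividing by $\varepsilon R$ proves the claim for $E_\varphi=\frac1R\sum_{j<R}E_{\varphi,j}\otimes I$. □

On a group, let $\bar L_\theta$ be the average of the $u$ copies of $L_\theta$ acting on its units.

**LEMMA 6.** *There is a measurement on a group whose outcomes are sequences $\sigma$ of at most $D$ points and that has the following property. For $\theta\in T_0$, let $\Pi_\theta$ be the sum of its matrices over all $\sigma$ with $\operatorname{dist}(\theta,\langle\sigma\rangle)\le\delta$. Then*

$$\Pi_\theta\succeq\bar L_\theta-5\varepsilon I.$$

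PROOF. First permute the units uniformly at random. This turns any input into an exchangeable matrix $\rho$ and preserves its trace against $\bar L_\theta$.

Start with the empty sequence $\sigma_0$, and perform $D$ rounds. In round $l$, set

$$L_{l,\varphi}=\begin{cases}L_\varphi&\text{if }\operatorname{dist}(\varphi,\langle\sigma_{l-1}\rangle)>\delta,\\0&\text{otherwise.}\end{cases}$$

Apply the measurement of Lemma 5 for this family to $R$ unused units, and let $\varphi_l$ be its outcome. If $\varphi_l$ falls under the first case, append it to $\sigma_{l-1}$ to obtain $\sigma_l$. Otherwise, put $\sigma_l=\sigma_{l-1}$. The final outcome is the free sequence $\sigma_D$.

As $DR<u$, the last unit is never measured. A complete history $\omega$ corresponds to a tensor product $E_\omega$ of measurement matrices on the other units. For a matrix $Y(\omega)$ on the last unit, write

$$[Y]=\sum_\omega\operatorname{tr}\big(\rho(E_\omega\otimes Y(\omega))\big).$$

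Given the outcomes before round $l$, the matrix induced on the unused units is still exchangeable. The measurements after round $l$ sum to the identity. Lemma 5 therefore gives

$$[L_{l,\varphi_l}]\ge[L_{l,\theta}]-2\varepsilon.$$

Let $p$ be the probability that $\operatorname{dist}(\theta,\langle\sigma_D\rangle)\le\delta$. Outside this event, $L_{l,\theta}=L_\theta$ for all $l$. Hence $[L_{l,\theta}]\ge[L_\theta]-p$.

On the other hand, Lemma 4 shows that $\sum_lL_{l,\varphi_l}\preceq3\varepsilon D\,I$ for every history. Averaging over $l$, we get

$$p\ge[L_\theta]-5\varepsilon=\operatorname{tr}(\rho\bar L_\theta)-5\varepsilon.$$

Since the input was arbitrary, the matrix inequality follows. □

We now make the failure probability exponentially small while keeping the number of generators far below $d$.

**LEMMA 7.** *There is a measurement on $(\mathbf C^X)^{\otimes m}$ whose outcomes are spans $\Theta$ of at most $b^{10}$ points and that has the following property. Let $\theta\in T$, and let $g$ be a unit vector of degree at most $(\kappa-9)m$. Applied to $U_\theta g$, the measurement yields $\operatorname{dist}(\theta,\Theta)\le4\delta$ with probability at least $1-\exp(-\varepsilon^2G)$.*

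PROOF. Apply Lemma 6 to every group, obtaining spans $\Theta_1,\dots,\Theta_G$. Call a point *popular* if it is within $\delta$ of more than $\varepsilon G$ of these spans.

Consider the points of $\bigcup_j\Theta_j$ that are within $\delta$ of a popular point. There are at most $G(2D+1)^D$ of them, and each is within $2\delta$ of more than $\varepsilon G$ spans. We have

$$G(2D+1)^D(1-\varepsilon)^{b^6}<1.$$

By a union bound for randomly chosen indices, some collection of at most $b^6$ spans comes within $2\delta$ of all these points. Choose such a collection by a fixed rule, and let $\Theta$ be the span of all its generators together. There are at most $b^{10}$ generators, and every popular point is within $3\delta$ of $\Theta$.

Let $\theta'\in T_0$ be nearest to $\theta$. Their distance is at most $M^{-2}\le\delta$, so it suffices to show that $\theta'$ is popular with the stated probability. Since $\|\bar L_\theta-\bar L_{\theta'}\|\le4\pi dr/M\le\varepsilon$, Lemma 6 gives

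$$0\preceq I-\varepsilon\Pi_{\theta'}\preceq I-\varepsilon(\bar L_\theta-6\varepsilon I)\preceq\exp(-\varepsilon\bar L_\theta+6\varepsilon^2I).$$

Inequalities between positive semidefinite matrices are preserved by tensor powers. Moreover, the sum of the copies of $\bar L_\theta$ over all groups equals

$$G\,U_\theta\Big(\frac1m\sum_iK^{(i)}\Big)U_\theta^*.$$

Let $Z$ count the spans within $\delta$ of $\theta'$. By Lemma 2,

$$\mathbb E(1-\varepsilon)^Z=(U_\theta g)^*(I-\varepsilon\Pi_{\theta'})^{\otimes G}(U_\theta g)\le\exp(-3\varepsilon^2G).$$

As $(1-\varepsilon)^{\varepsilon G}\ge\exp(-2\varepsilon^2G)$, Markov's inequality gives $\Pr(Z\le\varepsilon G)\le\exp(-\varepsilon^2G)$. □

### 3.4. The Objective Function

Take $q$, $\mu$, and $S$ from Lemma 3. Put $\alpha=1/(4S^2)$ and $\nu=\mu+\alpha|\mu|$. By parts (a) and (b),

$$\sum_t\nu(t)(q(t)-1)\le-1/4.\tag{8}$$

In contrast, $\nu$ is almost nonnegative on squares of polynomials.

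**LEMMA 8.** *For every $t_0\in\mathbf Z^d$ and every real polynomial $g$ of degree at most $(\kappa-9)m$,*

$$\sum_{x\in X^m}\nu(s(x)-t_0)\,g(x)^2\ge-2^{O(d^3)}M^{-d-4}\sum_{x\in X^m}g(x)^2.$$

PROOF. Assume $\|g\|=1$. Split the matrices of the measurement in Lemma 7 into matrices of rank one. This gives $I=\sum_\omega v_\omega v_\omega^*$, with a span $\Theta_\omega$ attached to each $\omega$.

Let $g_t$ agree with $g$ where $s(x)-t_0=t$ and vanish elsewhere. Put $h_\omega(t)=v_\omega^*g_t$. The left-hand side of the claim is then $\sum_\omega\sum_t\nu(t)|h_\omega(t)|^2$. Furthermore,

$$\hat h_\omega(\theta):=\sum_th_\omega(t)e(\theta^\top t)=e(-\theta^\top t_0)\,v_\omega^*U_\theta g.$$

Let $V_\omega$ be the set of points within $4\delta$ of $\Theta_\omega$. Since $|\Theta_\omega|\le2^d$, its volume is at most $(16\delta)^d$. By Lemma 7,

$$\sum_\omega\int_T|\hat h_\omega|^2=1,\qquad\sum_\omega\int_{T\setminus V_\omega}|\hat h_\omega|^2\le\exp(-\varepsilon^2G)\le M^{-d-4}.\tag{9}$$

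We approximate $h_\omega(t)=\int_T\hat h_\omega(\theta)e(-\theta^\top t)\,d\theta$ as follows. Discard the integral outside $V_\omega$, and partition $V_\omega$ into measurable pieces, each within $4\delta$ of one point $\varphi\in\Theta_\omega$. On such a piece, write $\theta=\varphi+z$ with $\|z\|_\infty\le4\delta$, and replace $e(-z^\top t)$ by $1-2\pi iz^\top t$. The error in this replacement is at most $32\pi^2\delta^2\|t\|_1^2$.

The result is a simple function, which we write as $h_\omega-w_\omega$. By the Cauchy–Schwarz inequality and (9),

$$\sum_\omega|w_\omega(t)|^2\le O\big(\delta^4(16\delta)^d+M^{-d-4}\big)(1+\|t\|_1)^4\le2^{O(d^2)}M^{-d-4}(1+\|t\|_1)^4.$$

Lemma 3(c) and the inequality $2|hw|\le\alpha|h|^2+|w|^2/\alpha$ give

$$0\le\sum_t\mu\,|h_\omega-w_\omega|^2\le\sum_t\nu\,|h_\omega|^2+(1+1/\alpha)\sum_t|\mu|\,|w_\omega|^2.$$

Summing over $\omega$ and applying Lemma 3(a) completes the proof. □

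**THEOREM 2.** *Let $\gamma=1/700$. For all sufficiently large $n$, there is a sum $f$ of squares of real affine functions of the ordering variables such that*

$$\min_{X_n}f\ge n^\gamma\qquad\text{and}\qquad f_k\le1\quad\text{for all }k\le n-n^{1-\gamma}.$$

*In particular, $n-n^{1-\gamma}<\mathrm{rk}(n)\le n-1$.*

PROOF. Put $P=mrM$, so that $s(x)\in[0,P]^d$ on $X^m$. For each $t_0$ in the box $\mathcal B=\{-P,\dots,2P\}^d$, consider the objective

$$f^{t_0}(x)=q(s(x)-t_0).$$

It is a sum of squares of affine functions. By Lemma 3(a), it is at least $b\ge n^\gamma$ on $X_n$ and at most $2^{O(d^3)}M^2$ on $X^m$.

Suppose that every $f^{t_0}-1$ is a sum of squares of polynomials of degree at most $(\kappa-9)m$ on $X_n$. Restrict these identities to $X^m$ and apply Lemma 8 to each square. For $x$ uniform in $X^m$, we obtain

$$\mathbb E\big[\nu(s(x)-t_0)\,(q(s(x)-t_0)-1)\big]\ge-2^{O(d^3)}M^{-d-2}.\tag{10}$$

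Sum (10) over $t_0\in\mathcal B$. As $|\mathcal B|\le2^{O(d^2)}M^d$ and $M=2^{d^4}$, the resulting right-hand side is $-o(1)$.

On the left, for each fixed $x$, the vector $t=s(x)-t_0$ runs through a set containing all integer vectors with $\|t\|_\infty\le P$. By Lemma 3(a), the omitted terms of the series (8) have total absolute value at most $2S^2/P^2=o(1)$. So the left-hand side is at most $-1/4+o(1)$, a contradiction.

Hence some $f=f^{t_0}$ has $f_k\le1$ for all $k\le(\kappa-9)m$. It remains to observe that

$$n-(\kappa-9)m\le bu^2+\frac nb(\ln b+10)\le n^{1-\gamma}$$

for large $n$. The upper bound on the rank is Theorem 1. □

## 4. Consequences for Solution Methods

Theorem 2 can be restated in terms of the facets that a cutting plane algorithm might need.

**COROLLARY 1.** *For sufficiently large $n$, some facet of $\mathrm{QLO}(n)$ has a slack function that is not a sum of squares of polynomials of degree at most $n-n^{1-\gamma}$ on $X_n$.*

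PROOF. By Farkas' lemma, $f-\min f$ agrees on $X_n$ with a nonnegative combination of facet slacks and the constant $1$. Apply this to the objective of Theorem 2. □

The bound also persists under branching and local cuts. Consider a branch-and-bound algorithm that branches on the variables $x_{ij}$. Assume that its node bounds $\lambda$ are certified by identities

$$f-\lambda=\sigma_0+\sum_i\sigma_ip_i$$

on the orderings belonging to the node. Here the $\sigma_i$ are sums of squares of polynomials of degree at most $k$. Each inequality $p_i\ge0$ is valid for $X_n$ and involves at most $j\ge1$ elements. Triangle inequalities, for example, involve at most six.

**COROLLARY 2.** *If such an algorithm proves a lower bound greater than $1$ for the objective of Theorem 2, then its enumeration tree has depth greater than $n-n^{1-\gamma}-k-j$.*

PROOF. By Lemma 1, each $p_i$ is the square of a polynomial of degree less than $j$. The indicator function of a leaf equals its own square, and its degree is at most the depth of the tree. Multiply the identity at each leaf by this indicator and add the results. This certifies a bound greater than $1$ at a level no larger than the depth plus $k+j$. □

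Thus the Lasserre rank of quadratic linear ordering is asymptotic to $n$, and the halving known for max-cut does not occur on this face of the cut polytope. We have not determined the exact rank or tried to optimize $\gamma$. Our objectives are not explicit, their coefficients are large, and they are not shown to arise from graphs. The results therefore leave open the rank of the special cases of bipartite crossing minimization and betweenness.
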